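# What the Edge of a Lobe Reveals About Material Reflectance

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandraker and Ramamoorthi showed that a 2-lobe BRDF, viewed as a function on the sphere of normals, determines the directions and shapes of its lobes. Their proof passes to a planar functional equation and invokes a lemma of Khatri and Rao. We give a short geometric proof that needs neither step. We take each lobe to vanish at normals facing away from its direction, which is the only extension that keeps it non-negative and non-decreasing. Under this convention, the proof allows any number of competing lobes and does not need the exclusion of linear and quadratic ones. It also gives uniqueness for three or more lobes whose directions lie in an open hemisphere.

A separate, classical argument covers the other continuous non-negative extensions, under hypotheses taken from the original paper. It also completes the case where only the visible hemisphere is observed and all lobes face the camera.

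## 1. Introduction

Many materials reflect light in a few lobes, each concentrated about one direction. Chandraker and Ramamoorthi [2] model the bidirectional reflectance distribution function (BRDF) in a single image as a sum of such lobes, with directions and shapes both unknown. A fitted lobe has physical meaning only if no other sum explains the same data. Their main theorem [2, Proposition 6] gives this guarantee for two lobes with linearly independent directions, provided neither lobe is linear or quadratic.

Our proof starts from the observation that a lobe which vanishes behind its horizon is supported on a spherical cap. Subtract two decompositions of the same BRDF, so that every surviving term has its own cap. Now walk along the sphere from a normal where all the lobes vanish. A suitable path enters one cap before any other, and at that place the corresponding term has nothing to cancel it.

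The paper makes the following contributions:

- A self-contained proof of the 2-lobe theorem on the sphere, for lobes that vanish behind their horizons (Proposition 1). This is the simpler proof, and it uses no lemma.
- By the same argument, uniqueness for any number of such lobes, provided the data form a connected open set containing their directions and a normal facing away from all of them (Proposition 2).
- Short proofs for other readings of the theorem, under the hypotheses listed in Propositions 3 and 4, and examples of two readings in which it fails (Section 4.1).

## 2. Related Work

The only earlier proof we know is that of [2], which follows Yuan's analysis of additive index models [8]. It has two stages. The first shows that all directions are coplanar and changes variables to obtain an identity on an open planar set. The second applies the Khatri–Rao lemma [6] to conclude that the lobes of an ambiguous model are quadratic. As quoted in [2], that lemma requires independent directions, so in the plane it accommodates at most two competing lobes.

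The lemma can be replaced by standard arguments that remove ridge functions one at a time, using derivatives or differences [1, 4, 7]. For twice differentiable functions there is also the Hessian argument of independent component analysis [5, Section 3.2]. These routes keep both stages, whereas our main proof has neither. We use them only in the supplementary Section 4.3, where the coplanarity step comes from [2] and the difference argument is classical.

Isolating a term where it switches on is an old idea, familiar from the proof that truncated powers with distinct knots are independent. Zhang and Yang [9] locate light sources from critical points of the shading on a Lambertian sphere. Shallow ReLU networks are similarly analyzed one activation hyperplane at a time [3]. In those settings, each term has a known shape with a kink. Our lobes are unknown and may be smooth, so we look instead at where the *difference* of two lobes begins.

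## 3. Representation

**Notation:** Directions and normals are unit vectors in $\mathbb{R}^3$. We write $\mathbf{n}\in\mathcal{S}^2$ for the normal, $\mathbf{s}$ for the source and $\mathbf{v}$ for the camera. The visible hemisphere is $\{\mathbf{n}:\mathbf{v}^\top\mathbf{n}>0\}$.

**BRDF Abstraction:** A *lobe* is a function $f(\boldsymbol{\alpha}^\top\mathbf{n})$. Conditions (L1)–(L4) of [2] ask that $f$ be defined on $[0,1]$, with $f\ge0$, $f'>0$ and $f(0)=0$.

On the sphere, $\boldsymbol{\alpha}^\top\mathbf{n}$ also takes negative values, as it does in the box used in the proof of [2]. The values of $f$ there are left implicit. If $f$ is to remain non-negative and non-decreasing, then $f(0)=0$ forces $f(t)=0$ for $t<0$. This is also the usual convention in shading, as in the Blinn–Phong lobe $\max(0,\mathbf{h}^\top\mathbf{n})^\mu$ about the half-angle $\mathbf{h}$.

We call $f$ a *profile* if it satisfies:

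**(P1)** $f$ is continuous and non-negative on $[-1,1]$.

**(P2)** $f(0)=0$, and $f(t)>0$ for $t>0$.

A profile is *one-sided* if $f(t)=0$ for $t<0$. Every function satisfying (L1)–(L4), extended by zero, is a one-sided profile.

**Setup:** Let $\boldsymbol{\alpha}_1,\boldsymbol{\alpha}_2$ be linearly independent. Suppose a 2-lobe BRDF has a second decomposition

$$f_1(\boldsymbol{\alpha}_1^\top\mathbf{n})+f_2(\boldsymbol{\alpha}_2^\top\mathbf{n})=\sum_{i=1}^K g_i(\boldsymbol{\beta}_i^\top\mathbf{n}),\tag{1}$$

where the $f_j$ and $g_i$ are profiles. We call (1) *trivial* if every $\boldsymbol{\beta}_i$ is $\boldsymbol{\alpha}_1$ or $\boldsymbol{\alpha}_2$, and each $f_j$ is the sum of the $g_i$ with $\boldsymbol{\beta}_i=\boldsymbol{\alpha}_j$. Uniqueness means that only trivial identities occur.

Moving everything to the left and merging terms with the same direction gives

$$\sum_{k=1}^m d_k(\mathbf{u}_k^\top\mathbf{n})=0,\tag{2}$$

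with distinct $\mathbf{u}_k$ and continuous $d_k$. A direction that occurs only on the right of (1) has $d_k<0$ on $(0,1]$. Hence (1) is trivial exactly when every $d_k$ is identically zero.

## 4. Uniqueness of BRDF Estimation

We first show why negative arguments matter, then prove the theorem, and finally treat its variants. Section 4.2 does not depend on the other two subsections.

### 4.1. Some Basic Restrictions

**Remark 1.** *If (1) is imposed only where all projections are non-negative, uniqueness can fail, even with $K=2$ and cubic functions satisfying (L1)–(L4).*

Let $a=\sqrt{2/3}$, $\ell_{1,2}=n_3\pm an_1$ and $\ell_{3,4}=n_3\pm an_2$. On the sphere, $\ell_1+\ell_2=\ell_3+\ell_4=2n_3$ and $\sum_k\ell_k^3=4n_3\|\mathbf{n}\|^2=4n_3$. Therefore

$$(4\ell_1+\ell_1^3)+(4\ell_2+\ell_2^3)=(6\ell_3-\ell_3^3)+(6\ell_4-\ell_4^3).$$

The four directions are distinct, and all $\ell_k$ are positive near $(0,0,1)^\top$. Both cubics have positive derivative on the relevant range, because $\ell_k^2\le5/3$.

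**Remark 2.** *For even profiles that are non-quadratic and strictly increasing on $[0,1]$, uniqueness on $\mathcal{S}^2$ can fail with $K=4$.*

With $x=n_1$ and $y=n_2$, expansion gives

$$(22x^2+6x^4)+(88y^2-24y^4)=\sum_\pm4(x\pm y)^4+\sum_\pm\left[11(x\pm2y)^2-(x\pm2y)^4\right].$$

With the directions normalized, the profiles on the right are $16t^4$ and $55t^2-25t^4$. All the profiles here have positive derivative on $(0,1]$ and zero derivative at $0$.

### 4.2. General 2-lobe BRDFs

The following is Proposition 6 of [2] for one-sided profiles, without the exclusion of linear and quadratic lobes.

**Proposition 1.** *Let $\boldsymbol{\alpha}_1,\boldsymbol{\alpha}_2$ be linearly independent, let $K$ and the $\boldsymbol{\beta}_i$ be arbitrary, and let all profiles be one-sided. If (1) holds on $\mathcal{S}^2$, then it is trivial.*

*Proof.* By independence, there is a normal $\mathbf{n}_0$ with $\boldsymbol{\alpha}_1^\top\mathbf{n}_0<0$ and $\boldsymbol{\alpha}_2^\top\mathbf{n}_0<0$. The left side of (1) vanishes near $\mathbf{n}_0$, so each non-negative term on the right does too. Thus $\boldsymbol{\beta}_i^\top\mathbf{n}\le0$ on a whole neighborhood of $\mathbf{n}_0$, which forces $\boldsymbol{\beta}_i^\top\mathbf{n}_0<0$. So every direction in (2) satisfies $\mathbf{u}_k^\top\mathbf{n}_0<0$. In particular, no two are opposite.

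Suppose that some $d_k$ is not identically zero, and discard those that are. For the others, define

$$t_k=\inf\{t:d_k(t)\ne0\},\qquad C_k=\{\mathbf{n}\in\mathcal{S}^2:\mathbf{u}_k^\top\mathbf{n}\ge t_k\}.$$

One-sidedness and continuity give $0\le t_k<1$. The $k$-th term of (2) vanishes outside the closed cap $C_k$, and $\mathbf{n}_0$ lies in no cap.

The boundary circles of the caps have different axes, so any two meet in at most two points. Choose a path from $\mathbf{n}_0$ into one of the caps that avoids these finitely many points. Let $\mathbf{p}$ be its first point in $\bigcup_kC_k$. Being a limit of points outside all the caps, $\mathbf{p}$ is on the boundary of each cap that contains it. Hence it lies in exactly one cap, say $C_k$.

The other caps are closed, so near $\mathbf{p}$ equation (2) reads $d_k(\mathbf{u}_k^\top\mathbf{n})=0$. Since $\mathbf{u}_k^\top\mathbf{p}=t_k\in(-1,1)$, the values of $\mathbf{u}_k^\top\mathbf{n}$ near $\mathbf{p}$ fill an open interval about $t_k$. So $d_k$ vanishes on that interval, contradicting the definition of $t_k$. $\square$

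**Three or More Lobes:** The number of lobes on the left and their independence served only to produce $\mathbf{n}_0$. Moreover, the identity was used only near the path.

**Proposition 2.** *Replace the left side of (1) by $\sum_{j=1}^M f_j(\boldsymbol{\alpha}_j^\top\mathbf{n})$, with distinct directions, and let all profiles be one-sided. Suppose the identity holds on a connected open set $\Omega\subseteq\mathcal{S}^2$ containing a normal $\mathbf{n}_0$ with $\boldsymbol{\alpha}_j^\top\mathbf{n}_0<0$ for all $j$. Then every term of (2) vanishes on $\Omega$. If $\Omega$ also contains all the $\boldsymbol{\alpha}_j$ and $\boldsymbol{\beta}_i$, then every $d_k$ is identically zero.*

*Proof.* Repeat the previous proof, discarding the terms that vanish on $\Omega$. By continuity, each remaining cap has interior points in $\Omega$. The path can be chosen in $\Omega$, because a connected open subset of $\mathcal{S}^2$ stays path-connected when finitely many points are removed. This proves the first claim. For the second, $\mathbf{u}_k^\top\mathbf{n}$ is negative at $\mathbf{n}_0$ and equals $1$ at $\mathbf{u}_k$, so its values on $\Omega$ cover $[0,1]$. $\square$

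For $\Omega=\mathcal{S}^2$, the hypothesis says that the $\boldsymbol{\alpha}_j$ lie in an open hemisphere. Three independent directions always do. For one-sided profiles on $\mathcal{S}^2$, this settles the uniqueness part of the 3-lobe question raised in [2].

### 4.3. Other Extensions and Partial Data

This subsection drops one-sidedness, or the availability of $\mathbf{n}_0$. It uses the following classical fact (see [1, 4, 7]), which we prove for completeness.

**Lemma 1.** *Let $\mathbf{u}_1,\dots,\mathbf{u}_m$, with $m\ge2$, be pairwise non-parallel vectors in a plane $\Pi$. Suppose continuous functions $d_k$ satisfy $\sum_kd_k(\mathbf{u}_k^\top\mathbf{x})=0$ on a convex set $D\subset\Pi$ with non-empty interior. Then each $d_k$ is a polynomial of degree at most $m-2$ on the interval $\mathbf{u}_k^\top D$.*

*Proof.* By symmetry, consider $d_1$. For $k\ge2$, choose $\mathbf{a}_k\in\Pi$ with $\mathbf{u}_k^\top\mathbf{a}_k=0$ and $\mathbf{u}_1^\top\mathbf{a}_k=1$. Taking a difference with step $h\mathbf{a}_k$ removes the $k$-th term. Apply all $m-1$ of these differences near an interior point $\mathbf{x}_0$ of $D$. It follows that the $(m-1)$-th differences of $d_1$ vanish, for all small steps $h$, on a short interval $I$ about $\mathbf{u}_1^\top\mathbf{x}_0$.

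Thus $d_1$ agrees with a polynomial of degree at most $m-2$ on any fine equally spaced grid in $I$. Halving the spacing keeps the old grid points, and so keeps the polynomial. By continuity, $d_1$ equals it on $I$. The polynomials on overlapping intervals coincide, and continuity covers the endpoints of $\mathbf{u}_1^\top D$. $\square$

Now let $\Pi=\operatorname{span}(\boldsymbol{\alpha}_1,\boldsymbol{\alpha}_2)$, and call its unit normals $\pm\mathbf{w}$ the *poles*.

**Proposition 3.** *Suppose (1) holds, for arbitrary profiles, on a set $\Omega\subseteq\mathcal{S}^2$ whose orthogonal projection $D$ onto $\Pi$ is convex with non-empty interior. Suppose $\Omega$ contains both poles, or contains one pole and the $g_i$ vanish only at $0$. Assume either of the following:*

*(a) The $\boldsymbol{\beta}_i$ are linearly independent, and neither $f_j$ is a polynomial of degree at most $2$ on $\boldsymbol{\alpha}_j^\top\Omega$.*

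*(b) The origin is interior to $D$, and every $g_i$ has positive right derivative at $0$.*

*Then every $\boldsymbol{\beta}_i$ is $\pm\boldsymbol{\alpha}_1$ or $\pm\boldsymbol{\alpha}_2$, and the lobes with $\boldsymbol{\beta}_i=\pm\boldsymbol{\alpha}_j$ sum to $f_j(\boldsymbol{\alpha}_j^\top\mathbf{n})$ on $\Omega$.*

*Proof.* The left side of (1) vanishes at a pole, so every term on the right does too. Either assumption on the poles then gives $\boldsymbol{\beta}_i^\top\mathbf{w}=0$. Hence (1) is an identity on $D$. Form (2), now merging opposite directions as well by writing $g_i(-t)$ where needed, and keep $\boldsymbol{\alpha}_1,\boldsymbol{\alpha}_2$ among the $\mathbf{u}_k$. It suffices to show that $m=2$. Lemma 1 then makes both terms constant on $D$, and they vanish at the origin.

In case (a), we have $K\le2$ and $m\le4$. If some $\boldsymbol{\alpha}_j$ were parallel to no $\boldsymbol{\beta}_i$, then $f_j$ would be one of the $d_k$, and Lemma 1 would give it degree at most $2$. So both $\boldsymbol{\alpha}_j$ occur among the $\pm\boldsymbol{\beta}_i$, and $m=2$.

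In case (b), suppose some $\mathbf{u}_k$ is neither $\boldsymbol{\alpha}_1$ nor $\boldsymbol{\alpha}_2$. Then $-d_k$ is a non-empty sum of terms $g_i(\pm t)$. By Lemma 1, it is a non-negative polynomial on a neighborhood of $0$. It vanishes at $0$, so it is $O(t^2)$. The same then holds for each of its non-negative summands, contradicting (b). $\square$

For $\Omega=\mathcal{S}^2$, this proves the theorem of [2] for every continuous non-negative extension, under either of two hypotheses found there. Case (a) uses the independence that their Lemma 1 requires. Case (b) allows any $K$ and reads their condition $f'>0$ as including the endpoint $0$. Remark 2 shows that the two cannot both be dropped.

Finally, we restrict the one-sided model to the normals that the camera sees.

**Proposition 4.** *Let all profiles be one-sided, and let all the $\boldsymbol{\alpha}_j$ and $\boldsymbol{\beta}_i$ lie in the visible hemisphere. If (1) holds on that hemisphere, then it is trivial.*

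*Proof.* If $\mathbf{v}\notin\Pi$, then $\boldsymbol{\alpha}_1,\boldsymbol{\alpha}_2,\mathbf{v}$ are independent. So a visible $\mathbf{n}_0$ exists, and Proposition 2 applies.

If $\mathbf{v}\in\Pi$, continuity extends (1) to the closed hemisphere, which contains both poles and projects onto a half-disc $D$. As above, all $\boldsymbol{\beta}_i$ lie in $\Pi$. No two directions are opposite, so by Lemma 1 each $d_k$ in (2) is a polynomial on $\mathbf{u}_k^\top D\supseteq[0,1]$. Unless $\mathbf{u}_k=\mathbf{v}$, this interval includes an interval of negative numbers, on which $d_k$ vanishes. Hence $d_k\equiv0$. At most one term of (2) remains, and it must vanish as well. $\square$

## 5. Discussion and Future Work

For one-sided lobes on the sphere, uniqueness comes down to the fact that two distinct circles meet in at most two points. Linear and quadratic lobes need no special treatment, because the ambiguities noted for them in [2] rest on polynomial identities that fail once the terms are cut off at zero.

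Our results concern exact data and say nothing about conditioning. In a photograph, $\mathbf{n}_0$ may also lie in attached shadow, where the BRDF is not measured. If $\Pi=\operatorname{span}(\mathbf{s},\mathbf{v})$, the closed set of lit and visible normals contains both poles and projects onto a convex sector, so Proposition 3(a) still applies. We leave open stability under noise, and uniqueness for three lobes when no $\mathbf{n}_0$ is observed.
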